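\documentclass[12pt,reqno]{amsart}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{bm}
\usepackage{fullpage}
\usepackage{hyperref}
\hypersetup{colorlinks,linkcolor=blue,citecolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\relu}{\mathrm{ReLU}^3}

\title[A Short Proof of the Convergence of NGD for PINNs]{A Short Proof of the Convergence of Natural Gradient Descent for Over-parameterized Physics-Informed Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

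\begin{abstract}
Xu, Du, Kong, Shan, Li and Huang proved that natural gradient descent (NGD) with any learning rate $\eta\in(0,1)$ trains a sufficiently wide two-layer Physics-Informed Neural Network (PINN) at the rate $(1-\eta)^k$, for both $\relu$ and smooth activation functions. In this paper, we give a short, self-contained proof of their theorem. It rests on one estimate: the product $\bJ(\bw)\bJ(\bw')^T$ of the Jacobians at two points is nearly constant on a Euclidean ball around the initialization. The proof does not follow individual neurons during training, and its only concentration tool is Bernstein's inequality. The required width is no larger than in the original theorem, and is smaller for $\relu$. As corollaries, we recover the quadratic convergence of NGD with full steps and the convergence of gradient descent with learning rate $1/\|\bH^\infty\|_2$.
\end{abstract}

\maketitle

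\section{Introduction}

Neural networks have become a common tool for solving partial differential equations (PDEs). A Physics-Informed Neural Network (PINN) \cite{RPK} is trained to satisfy the equation and its boundary conditions at finitely many points, which leads to a nonconvex least-squares problem. This problem is often ill-conditioned, and natural gradient methods can reach much higher accuracy on it than gradient descent (GD) \cite{MZ}.

On the theoretical side, the training of a wide network is governed by the Gram matrix $\bH^\infty$ of the neural tangent kernel \cite{JGH}, and the guaranteed rate of GD deteriorates with the least eigenvalue $\lambda_0$ of this matrix. Xu et al.\ \cite[Theorem 4.7]{Xu} showed that natural gradient descent (NGD) avoids this deterioration for two-layer PINNs; see also the conference version \cite{XuICLR}. For the heat equation in $d$ space dimensions with $n$ samples and learning rate $\eta\in(0,1)$, the loss satisfies $L(k)\le(1-\eta)^kL(0)$ with probability at least $1-\delta$, provided that the width $m$ exceeds a constant multiple of
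\begin{equation}\label{eq:old}
\frac{1}{(1-\eta)^2}\frac{d^8}{\lambda_0^4}\log^6\Big(\frac{md}{\delta}\Big)\log\Big(\frac n\delta\Big)
\qquad\text{or}\qquad
\frac{1}{1-\eta}\frac{d^6}{\lambda_0^3}\log^2\Big(\frac{md}{\delta}\Big)\log\Big(\frac n\delta\Big)
\end{equation}
for $\relu$ or smooth activation functions, respectively.

The difficulty specific to PINNs is that the differential operator makes the Jacobian grow with the weights. For this reason, \cite{Xu} sets aside the Euclidean ball used for regression in \cite{ZMG}, and proves that every neuron stays bounded and close to its initial value at every iteration. In this paper, we show that such control is unnecessary. A step of NGD affects the residual only through products $\bJ(\bw)\bJ(\bw')^T$ of two Jacobians. These products are averages over the neurons, and in a Euclidean ball too few neurons can move far to disturb the average.

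\subsection{Contributions}
\begin{itemize}
\item We prove that $\bJ(\bw)\bJ(\bw')^T$ is close to $\bH^\infty$ for all $\bw,\bw'$ in a ball (Lemma \ref{lem:uniform}), by averaging an elementary inequality for one neuron. The theorem of \cite{Xu} then follows by summing a geometric series. We need neither a stability lemma for the Jacobian, nor an induction on individual neurons, nor sub-Weibull concentration.

\item We prove $\lambda_0>0$ for both kinds of activation function by one short Fourier argument. It needs neither analyticity nor the asymptotic condition on the derivatives of the activation function assumed in \cite{Xu}.

\item We deduce the other two convergence results of \cite{Xu} as corollaries. In particular, GD no longer requires an analysis of its own.
\end{itemize}

\subsection{Related Works}

\textbf{First-order optimizers.} Du et al.\ \cite{DZPS} proved the convergence of GD for two-layer ReLU regression from the stability of the Gram matrix and Gaussian anti-concentration. Gao, Gu and Ng \cite{GGN} adapted this method to $\relu$ PINNs, and \cite{Xu} improved their learning rate and width. Lyu \cite{Lyu} treats general linear constraints, with smooth activation functions and compactly supported initialization. All of these proofs control each neuron separately. We borrow two devices from other analyses of regression. Oymak and Soltanolkotabi \cite{OS19} express a GD step through the average Jacobian along the step multiplied by the transposed Jacobian, and bound the length of the path by the decrease of the residual. In \cite{ALS,OS20,ZCZG}, sign changes in a Euclidean ball are counted by separating neurons that start near a kink from neurons that move far.

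\textbf{Second-order optimizers.} For regression, the convergence of NGD was established by Zhang, Martens and Grosse \cite{ZMG} and by Cai et al.\ \cite{Cai}. Our final induction is that of \cite{ZMG}, with their hypothesis on $\bJ(\bw)-\bJ(\bw(0))$ replaced by one on $\bJ(\bw)\bJ(\bw')^T$. Remark \ref{rem:why} explains why this change matters. Riedl, Sirignano and Spiliopoulos \cite{RSS} study regularized Newton and Gauss--Newton methods for PINNs in the infinite-width limit, a different regime from the one considered here.

\textbf{Positive definiteness.} Positivity of the Gram matrix is proved in \cite{GGN} for $\relu$ PINNs and in \cite{Xu} for a class of analytic activation functions. Results for general non-polynomial activation functions appear in \cite{CCMO} for regression and in \cite{JW,Lyu} for PINNs, so we do not claim the phenomenon as new. Our proof uses the classical fact that the Fourier transform of a ridge function is supported on a line; see \cite{Pinkus} for background on ridge functions and their linear independence.

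\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, and $I\{E\}$ for the indicator of $E$. The symbol $\|\cdot\|_2$ stands for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. A \emph{constant} may depend only on the activation function and on bounds for the data $f,g$ below, as is implicit in \cite{Xu}. We write $A\lesssim A'$ if $A\le CA'$ for a constant $C$. Throughout, $m\geq2$ and $\delta\in(0,1)$. Results of Xu et al.\ are numbered as in \cite{Xu}.

\subsection{Organization of this Paper}
Section 2 describes the model, Section 3 states three lemmas, and Section 4 states the convergence results. Sections 5 and 6 discuss their scope. The proofs are in the Appendix, where Appendices A and B.1 contain the whole proof of the main theorem.

\section{Problem Setup}

The setting is that of \cite{Xu}. Let $\Omega\subset\R^d$ be open and bounded, with $\|\bm x\|_2\le1$ for all $\bm x=(x_0,\dots,x_d)^T\in[0,T]\times\bar\Omega$. For bounded $f$ and $g$, consider
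\[
\frac{\partial u}{\partial x_0}-\sum_{l=1}^d\frac{\partial^2u}{\partial x_l^2}=f\ \text{ in }(0,T)\times\Omega,
\qquad u=g\ \text{ on }(\{0\}\times\Omega)\cup([0,T]\times\partial\Omega).
\]
The solution is approximated by the network
\[
\phi(\bm x;\bw)=\frac1{\sqrt m}\sum_{r=1}^ma_r\sigma(\bw_r^T\tilde{\bm x}),\qquad \tilde{\bm x}=(\bm x^T,1)^T\in\R^{d+2}.
\]
The parameters $\bw_r(0)\sim\mathcal N(\bm0,\bm I)$ and $a_r\sim\mathrm{Unif}\{-1,1\}$ are drawn independently, and only $\bw=(\bw_1^T,\dots,\bw_m^T)^T$ is trained.

There are $n_1\ge1$ interior samples and $n_2\geq1$ boundary samples. Let $n=n_1+n_2$ and list the augmented samples as $\bz_1,\dots,\bz_n$, interior ones first, so that $1\le\|\bz_i\|_2\le\sqrt2$. For $\bv=(v_0,\dots,v_{d+1})^T$, let $\bar{\bv}=(0,v_1,\dots,v_d,0)^T$ be its spatial part. A neuron with weight $\bv$ contributes to the $i$-th equation through
\[
\psi_i(\bv)=\begin{cases}v_0\sigma'(\bv^T\bz_i)-\|\bar{\bv}\|_2^2\,\sigma''(\bv^T\bz_i),&i\le n_1,\\ \sigma(\bv^T\bz_i),&i>n_1.\end{cases}
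\]
Let $b_i$ be the value of $f$ or $g$ at the $i$-th sample. Put $c_i=n_1^{-1/2}$ for $i\le n_1$ and $c_i=n_2^{-1/2}$ otherwise, so that $\sum_ic_i^2=2$. The residual $\bu(\bw)\in\R^n$ and the loss are given by
\[
u_i(\bw)=c_i\Big(\frac1{\sqrt m}\sum_{r=1}^ma_r\psi_i(\bw_r)-b_i\Big),\qquad L(\bw)=\frac12\|\bu(\bw)\|_2^2.
\]
The Jacobian $\bJ(\bw)\in\R^{n\times m(d+2)}$ of $\bu$ has blocks $c_ia_r\nabla\psi_i(\bw_r)^T/\sqrt m$. With $s=\bv^T\bz_i$ and $\bm e_0=(1,0,\dots,0)^T$,
\begin{equation}\label{eq:grad}
\nabla\psi_i(\bv)=\begin{cases}\sigma'(s)\bm e_0+\sigma''(s)(v_0\bz_i-2\bar{\bv})-\sigma'''(s)\|\bar{\bv}\|_2^2\,\bz_i,&i\le n_1,\\ \sigma'(s)\bz_i,&i>n_1.\end{cases}
\end{equation}
For $\relu$, that is $\sigma(s)=\max\{s,0\}^3$, we use the convention $\sigma'''(s)=6I\{s\ge0\}$. Writing $\bu(k)$, $\bJ(k)$ and $L(k)$ for the values at $\bw(k)$, NGD is the iteration
\begin{equation}\label{eq:ngd}
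\bw(k+1)=\bw(k)-\eta\bJ(k)^T\big(\bJ(k)\bJ(k)^T\big)^{-1}\bu(k).
\end{equation}

\section{The Two-Point Gram Matrix}

The following assumptions are in force for the rest of the paper.

\begin{assumption}\label{ass:data}
The vectors $\bz_1,\dots,\bz_n$ are pairwise non-parallel.
\end{assumption}

\begin{assumption}\label{ass:act}
Either $\sigma$ is $\relu$, or $\sigma$ is \emph{smooth}, by which we mean that it is a non-polynomial $C^3$ function with $\sigma,\sigma',\sigma'',\sigma'''$ Lipschitz. We set $\gamma=3$ in the first case and $\gamma=2$ in the second.
\end{assumption}

Every function satisfying Assumption 4.3 of \cite{Xu} is smooth in this sense. Define the \emph{two-point Gram matrix} $\bH(\bw,\bw')=\bJ(\bw)\bJ(\bw')^T$, whose entries are
\begin{equation}\label{eq:entries}
H_{ij}(\bw,\bw')=\frac{c_ic_j}{m}\sum_{r=1}^m\langle\nabla\psi_i(\bw_r),\nabla\psi_j(\bw_r')\rangle .
\end{equation}
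Let $\bH^\infty=\E\,\bH(\bw(0),\bw(0))$ and $\lambda_0=\lambda_{\min}(\bH^\infty)$.

Both NGD and GD take steps of the form $\bw'=\bw-\bJ(\bw)^T\bm\xi$ with $\bm\xi\in\R^n$. For such a step, the fundamental theorem of calculus gives
\begin{equation}\label{eq:step}
\bu(\bw')=\bu(\bw)-\bar{\bH}\bm\xi,\qquad \bar{\bH}=\int_0^1\bH\big(\bw+\tau(\bw'-\bw),\bw\big)\,d\tau .
\end{equation}
This is valid for $\relu$ as well. Indeed, along the segment each $\bw_r^T\bz_i$ either vanishes at most once or is constant, and in the latter case the term with $\sigma'''$ in \eqref{eq:grad} is orthogonal to the motion of $\bw_r$.

It therefore suffices to show that $\bH(\bw,\bw')$ stays close to a fixed positive definite matrix. We begin with positivity.

\begin{lemma}\label{lem:pd}
We have $\lambda_0>0$.
\end{lemma}

The next lemma concerns a single term of \eqref{eq:entries}. For a threshold $t\in(0,1]$, put
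\[
N(\bv)=1+\|\bv\|_2,\qquad Y_i(\bv)=N(\bv)^4\big(t+I\{|\bv^T\bz_i|\le2t\}\big).
\]

\begin{lemma}\label{lem:neuron}
For all $i,j\in[n]$ and $\bv,\bv',\bv''\in\R^{d+2}$, with $h=\max\{\|\bv'-\bv\|_2,\|\bv''-\bv\|_2\}$,
\[
\big|\langle\nabla\psi_i(\bv'),\nabla\psi_j(\bv'')\rangle-\langle\nabla\psi_i(\bv),\nabla\psi_j(\bv)\rangle\big|
\lesssim Y_i(\bv)+Y_j(\bv)+\frac{N(\bv)^4h^2}{t^{\gamma-1}}+h^4 .
\]
Moreover, $\E Y_i(\bv)\lesssim d^2t$ for $\bv\sim\mathcal N(\bm0,\bm I)$.
\end{lemma}

There is no restriction on the displacement $h$. It enters only through $h^2$ and $h^4$, whose sums over the neurons are controlled by the Euclidean distance to $\bw(0)$. Averaging thus gives an estimate on the whole ball
\[
\mathcal B=\{\bw:\|\bw-\bw(0)\|_2\le\rho\},\qquad \rho=3\|\bu(0)\|_2/\sqrt{\lambda_0}.
\]

\begin{lemma}\label{lem:uniform}
There is a constant $C$ such that, if $\varepsilon\in(0,1/2]$ and
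\begin{equation}\label{eq:width}
m\ge\frac{C}{\varepsilon^\gamma}\Big(\frac{d^2}{\lambda_0}\Big)^{\gamma+1}\log^\gamma\Big(\frac m\delta\Big)\log\Big(\frac n\delta\Big),
\end{equation}
then with probability at least $1-\delta$,
\begin{equation}\label{eq:uniform}
\|\bH(\bw,\bw')-\bH^\infty\|_2\le\frac{\varepsilon\lambda_0}{4}\qquad\text{for all }\bw,\bw'\in\mathcal B.
\end{equation}
\end{lemma}

\begin{remark}\label{rem:why}
For $\relu$, if a fraction $t$ of the neurons change sign at each sample, the natural bound on the change of $\bJ$ scales like $\sqrt t$, whereas the bound for $\bH(\bw,\bw')$ scales like $t$. Applying our argument to $\|\bJ(\bw)-\bJ(0)\|_2$, the quantity used in \cite{ZMG}, would put a factor $(1-\eta)^{-3}$ in the width and fall short of \eqref{eq:old}. The two-point Gram matrix is what allows us to use the ball without this loss.
\end{remark}

\section{Convergence of NGD for Two-Layer PINNs}

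By \eqref{eq:step}, a step of NGD multiplies the residual by $\bm I-\eta\bar{\bH}\bH(\bw,\bw)^{-1}$. By \eqref{eq:uniform}, this matrix is close to $(1-\eta)\bm I$ inside $\mathcal B$. This leads to the main theorem.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:data} and \ref{ass:act} hold, let $\eta\in(0,1)$, and let $C$ be a sufficiently large constant. Suppose that one of the following holds.

(1) The activation function is $\relu$ and
\[
m\ge\frac{C}{(1-\eta)^{3/2}}\frac{d^8}{\lambda_0^4}\log^3\Big(\frac m\delta\Big)\log\Big(\frac n\delta\Big).
\]

(2) The activation function is smooth and
\[
m\ge\frac{C}{1-\eta}\frac{d^6}{\lambda_0^3}\log^2\Big(\frac m\delta\Big)\log\Big(\frac n\delta\Big).
\]
Then with probability at least $1-\delta$, every step of \eqref{eq:ngd} is well defined and
\[
L(k)\le(1-\eta)^kL(0)\qquad\text{for all }k\in\mathbb N.
\]
\end{theorem}

\begin{remark}
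Comparison with \eqref{eq:old} shows that Theorem \ref{thm:main} contains both parts of Theorem 4.7 in \cite{Xu}. For $\relu$, the factor $(1-\eta)^{-2}\log^6(md/\delta)$ is reduced to $(1-\eta)^{-3/2}\log^3(m/\delta)$. In the smooth case, more activation functions are allowed.
\end{remark}

\begin{remark}
The proof in \cite{Xu} makes separate probabilistic estimates for the initial Gram matrix, for the initial loss, and for the stability of the Jacobian under each kind of activation function, using Orlicz quasi-norms and a sub-Weibull inequality. It then couples the decay of the loss with bounds on the size and the displacement of every neuron. Here all the probability is contained in one use of Bernstein's inequality with a union bound, and the only condition on the weights is $\bw(k)\in\mathcal B$. Lemma \ref{lem:pd} replaces both the analysis of high-order tensor derivatives in \cite[Lemma 4.4]{Xu} and the appeal to \cite{GGN} for $\relu$.
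\end{remark}

For smooth activation functions, we may also take full steps.

\begin{corollary}\label{cor:quad}
Let $\sigma$ be smooth, let $\eta=1$, and let \eqref{eq:width} hold with $\varepsilon=1/2$ and a sufficiently large constant $C$. Then with probability at least $1-\delta$, NGD satisfies $\|\bu(k)\|_2\le2^{-k}\|\bu(0)\|_2$ and
\[
\|\bu(k+1)\|_2\lesssim\frac{d\log(m/\delta)}{\sqrt m\,\lambda_0}\|\bu(k)\|_2^2\qquad\text{for all }k\in\mathbb N.
\]
\end{corollary}

The same estimate applies to GD, that is, to $\bw(k+1)=\bw(k)-\eta\bJ(k)^T\bu(k)$.

\begin{corollary}\label{cor:gd}
Let $0<\eta\le1/\|\bH^\infty\|_2$, and let \eqref{eq:width} hold with $\varepsilon=1/2$. Then with probability at least $1-\delta$, GD satisfies $L(k)\le(1-\eta\lambda_0/2)^kL(0)$ for all $k\in\mathbb N$.
\end{corollary}

\begin{remark}
Corollary 4.9 in \cite{Xu} has a coefficient of order $d^2\log^2(md/\delta)/\sqrt{m\lambda_0^3}$. Since $\lambda_0\lesssim1$ (see Appendix A.3), it follows from Corollary \ref{cor:quad}. Corollary \ref{cor:gd} contains Theorem 3.7 in \cite{Xu}, with $\log^3(m/\delta)$ in place of $\log^6(md/\delta)$.
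\end{remark}

\section{Limitations}
Like the theorem it reproves, our result concerns the training loss of full-batch iterations for a linear PDE and a two-layer network with fixed output weights. It does not bound the distance to the solution of the PDE. Lemma \ref{lem:pd} gives no quantitative lower bound on $\lambda_0$, and we do not claim that the exponents in the width are optimal.

\section{Conclusion and Discussion}
We have derived the convergence of NGD and GD for two-layer PINNs from one uniform estimate on the two-point Gram matrix. The estimate does not refer to the algorithm, so it may also be useful for other methods whose steps have the form $-\bJ^T\bm\xi$, such as damped or mini-batch NGD.

\appendix

\section{Proof of Section 3}

For both kinds of activation function, $\sigma'''$ is bounded, so $|\sigma''(s)|\lesssim1+|s|$ and $|\sigma'(s)|\lesssim(1+|s|)^2$. In the smooth case, $\sigma'$ and $\sigma''$ are bounded as well. Hence
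\begin{equation}\label{eq:growth}
\|\nabla\psi_i(\bv)\|_2\lesssim N(\bv)^2,\qquad |\psi_i(\bv)|\lesssim N(\bv)^2(1+|\bv^T\bz_i|)^{\gamma-2}.
\end{equation}
Expectations below are over independent $\bv\sim\mathcal N(\bm0,\bm I)$ and $a\sim\mathrm{Unif}\{-1,1\}$. We abbreviate $N=N(\bv)$ and use the Gaussian moments $\E N^8\lesssim d^4$ and $\E|\bv^T\bz_i|^4\lesssim1$.

\subsection{Proof of Lemma \ref{lem:pd}}
\begin{proof}
For $\bm\xi\in\R^n$, let $F=\sum_i\xi_ic_i\psi_i$, so that $\bm\xi^T\bH^\infty\bm\xi=\E\|\nabla F(\bv)\|_2^2$. Suppose that this vanishes. Then the locally Lipschitz function $F$ is constant, and its Fourier transform $\widehat F$ is supported in $\{\bm0\}$.

By \eqref{eq:growth}, each $\psi_i$ is a tempered distribution. If $\bm e\perp\bz_i$, then $\psi_i$ is a polynomial of degree at most two on every line parallel to $\bm e$. Thus $\partial_{\bm e}^3\psi_i=0$, that is, $(\bm e^T\bm\omega)^3\widehat\psi_i(\bm\omega)=0$. As this holds for all $\bm e\perp\bz_i$, the support of $\widehat\psi_i$ lies in the line $\R\bz_i$.

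Suppose that $\xi_i\neq0$. Then $\widehat\psi_i$ is a linear combination of $\widehat F$ and the $\widehat\psi_j$ with $j\ne i$, so its support also lies in $\bigcup_{j\ne i}\R\bz_j$. By Assumption \ref{ass:data}, it lies in $\{\bm0\}$, and so $\psi_i$ is a polynomial (Lemma \ref{lem:point}). But $\psi_i(1,0,\dots,0,s)$ equals $\sigma'(z_{i0}+s)$ or $\sigma(z_{i0}+s)$, where $z_{i0}$ is the time coordinate of $\bz_i$, and neither is a polynomial in $s$. Hence $\bm\xi=\bm0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:neuron}}
\begin{proof}
If $h\ge1$, then by \eqref{eq:growth} the left-hand side is $\lesssim N^4+h^4\le N^4h^2+h^4$, which suffices.

Let $h<1$, and put $s=\bv^T\bz_i$ and $s'=(\bv')^T\bz_i$, so that $|s'-s|\le2h$. In \eqref{eq:grad}, the terms without $\sigma'''$ and the coefficient of $\sigma'''$ are Lipschitz on the unit ball around $\bv$, with constant $\lesssim N$. Therefore
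\[
\|\nabla\psi_i(\bv')-\nabla\psi_i(\bv)\|_2\lesssim N^2\big(h+|\sigma'''(s')-\sigma'''(s)|\big).
\]
If $\sigma$ is smooth, then $|\sigma'''(s')-\sigma'''(s)|\lesssim h$. For $\relu$, this difference vanishes unless $|s|\le2h$, in which case $|s|\le2t$ or $h>t$. It is therefore at most $6I\{|s|\le2t\}+6h^2/t^2$. Since $h\le t+h^2/t$, in both cases
\[
N^2\|\nabla\psi_i(\bv')-\nabla\psi_i(\bv)\|_2\lesssim Y_i(\bv)+N^4h^2/t^{\gamma-1}.
\]
The same holds with $j$ and $\bv''$. All the gradients involved have norm $\lesssim N^2$, so changing one factor of the inner product at a time proves the inequality.

For the expectation, write $\bv=\zeta\bz_i/\|\bz_i\|_2+\bv^\perp$, where $\zeta\sim\mathcal N(0,1)$ is independent of the orthogonal component $\bv^\perp$. If $|\bv^T\bz_i|\le2t$, then $|\zeta|\le2t$ and $N\le3+\|\bv^\perp\|_2$. Thus
\[
\E Y_i\le t\,\E N^4+P(|\zeta|\le2t)\,\E(3+\|\bv^\perp\|_2)^4\lesssim d^2t.\qedhere
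\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:uniform}}
\begin{proof}
Put $\kappa=d^2/\lambda_0$, $\ell=\log(m/\delta)$ and $q=\log(n/\delta)$, and note that $\ell,q\ge\log2$. The interior diagonal entries of $\bH^\infty$ are $\lesssim d^2/n_1$, and the boundary ones are $\lesssim1/n_2$. Each is at least $\lambda_0$, so $\lambda_0\lesssim1$ and $\kappa\gtrsim n+d$.

Let $t=\theta\varepsilon/\kappa$, where $\theta\in(0,1]$ is a constant small enough that $t\le1$. It will be fixed at the end, and no implied constant depends on it. With $C=\theta^{-\gamma}$, condition \eqref{eq:width} reads $m\ge(\ell/t)^\gamma\kappa q$. In particular $m\gtrsim n$, and we obtain
\begin{equation}\label{eq:sizes}
q\lesssim\ell,\qquad m\gtrsim d\ell^\gamma q,\qquad m\gtrsim\ell^2\kappa q/t^\gamma\gtrsim \ell^2q/t^2 .
\end{equation}

\emph{Step 1: the initialization.} Let $B=1+2\sqrt{(d+2)\log(4m/\delta)}$, so that $B^2\lesssim d\ell$. Since $\E\exp(\|\bv\|_2^2/(4d+8))\le2$, Markov's inequality gives $P(N>B)\le\delta/(2m)$.

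Let $X(a,\bv)$ range over the functions $a\psi_i(\bv)$, $\langle\nabla\psi_i(\bv),\nabla\psi_j(\bv)\rangle$ and $Y_i(\bv)$, of which there are at most $2n^2$. Let $M_X$ be the supremum of $|X|$ on $\{N\le B\}$. We apply Bernstein's inequality (Lemma \ref{lem:bern}) to each $XI\{N\le B\}$, with $\tau=\log(8n^2/\delta)\lesssim q$. By the Cauchy--Schwarz inequality, the truncation changes the mean by at most $\sqrt{\E X^2/m}$. Hence, with probability at least $1-\delta$, we have $N(\bw_r(0))\le B$ for all $r$, and
\begin{equation}\label{eq:lln}
\Big|\frac1m\sum_{r=1}^mX(a_r,\bw_r(0))-\E X\Big|\lesssim\sqrt{\frac{q\,\E X^2}{m}}+\frac{qM_X}{m}\qquad\text{for all }X.
\end{equation}
We work on this event from now on.

For $X=a\psi_i$, we have $\E X=0$, and \eqref{eq:growth} gives $\E X^2\lesssim d^2$ and $M_X\lesssim(d\ell)^{\gamma/2}$. As $m\gtrsim d\ell^\gamma q$ and $\gamma\le3$, the right-hand side of \eqref{eq:lln} is $\lesssim d\sqrt{q/m}$. Since the $b_i$ are bounded and $\sum_ic_i^2=2$,
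\begin{equation}\label{eq:radius}
\|\bu(0)\|_2^2\lesssim d^2q,\qquad\text{and so}\qquad\rho^2\lesssim\kappa q.
\end{equation}
The other functions $X$ satisfy $|X|\lesssim N^4$. For them, the right-hand side of \eqref{eq:lln} is $\lesssim d^2(\sqrt{q/m}+\ell^2q/m)\lesssim d^2t$. Together with $\E Y_i\lesssim d^2t$, this gives
\begin{equation}\label{eq:init}
\frac{|H_{ij}(\bw(0),\bw(0))-H^\infty_{ij}|}{c_ic_j}\lesssim d^2t,\qquad\frac1m\sum_{r=1}^mY_i(\bw_r(0))\lesssim d^2t.
\end{equation}

\emph{Step 2: averaging over the neurons.} Let $\bw,\bw'\in\mathcal B$, and apply Lemma \ref{lem:neuron} to each triple $(\bw_r(0),\bw_r,\bw_r')$. The displacements $h_r$ satisfy $\sum_rh_r^2\le2\rho^2$, and hence $\sum_rh_r^4\le4\rho^4$. Averaging over $r$ and using \eqref{eq:init} and \eqref{eq:radius}, we get
\[
\frac{|H_{ij}(\bw,\bw')-H_{ij}^\infty|}{c_ic_j}
\lesssim d^2t+\frac{B^4\rho^2}{mt^{\gamma-1}}+\frac{\rho^4}{m}
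\lesssim d^2t+\frac{d^2\ell^2\kappa q}{mt^{\gamma-1}}+\frac{\kappa^2q^2}{m}.
\]
By \eqref{eq:sizes}, the second term is $\lesssim d^2t$, and the third is $\lesssim\kappa t^2\le t$. Since $\sum_ic_i^2=2$, it follows that
\[
\|\bH(\bw,\bw')-\bH^\infty\|_F\lesssim d^2t=\theta\varepsilon\lambda_0 .
\]
A sufficiently small constant $\theta$ gives \eqref{eq:uniform}.
\end{proof}

\section{Proof of Section 4}

We work on the event constructed in Appendix A.3, and write $\bH(k)=\bJ(k)\bJ(k)^T$.

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Let $\eta\in(0,1]$, and suppose that \eqref{eq:uniform} holds for some $\varepsilon\in(0,1/2]$. We show by induction that, for every $k$,
\begin{equation}\label{eq:contract}
\bw(k+1)\in\mathcal B\qquad\text{and}\qquad\|\bu(k+1)\|_2\le(1-\eta+\eta\varepsilon)\|\bu(k)\|_2 .
\end{equation}
Assume this for all smaller indices. For $j\le k$, we have $\bw(j)\in\mathcal B$, so $\lambda_{\min}(\bH(j))\ge\lambda_0/2$. The $j$-th step is thus well defined, and its length is
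\begin{equation}\label{eq:length}
\|\bw(j+1)-\bw(j)\|_2=\eta\sqrt{\bu(j)^T\bH(j)^{-1}\bu(j)}\le\eta\sqrt{2/\lambda_0}\,\|\bu(j)\|_2 .
\end{equation}
As $\|\bu(j)\|_2\le(1-\eta/2)^j\|\bu(0)\|_2$, these lengths sum to at most $2\sqrt{2/\lambda_0}\,\|\bu(0)\|_2\le\rho$. Hence $\mathcal B$ contains $\bw(k+1)$, and with it the segment from $\bw(k)$ to $\bw(k+1)$. By \eqref{eq:step},
\[
\bu(k+1)=(1-\eta)\bu(k)-\eta\big(\bar{\bH}-\bH(k)\big)\bH(k)^{-1}\bu(k).
\]
Both $\bar{\bH}$ and $\bH(k)$ are within $\varepsilon\lambda_0/4$ of $\bH^\infty$, so the last term has norm at most $\eta\varepsilon\|\bu(k)\|_2$. This proves \eqref{eq:contract}.

For $\eta<1$, put $\alpha=\sqrt{1-\eta}$ and $\varepsilon=\alpha/2$. The width assumed in the theorem gives \eqref{eq:width}, and
\[
1-\eta+\eta\varepsilon=\alpha-\tfrac12\alpha(1-\alpha)^2\le\alpha .
\]
Therefore $L(k+1)\le(1-\eta)L(k)$ for all $k$.
\end{proof}

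\subsection{Proof of Corollary \ref{cor:quad}}
\begin{proof}
The first claim is \eqref{eq:contract} with $\eta=1$ and $\varepsilon=1/2$. For the second, we check that the iterates stay in the convex set $Q=\{\bw:\max_rN(\bw_r)\le B+1\}$. This is the only place where we follow individual neurons. On $Q$, the columns of $\bJ$ belonging to one neuron have Frobenius norm $\lesssim B^2/\sqrt m$. So if $\bw(0),\dots,\bw(k)\in Q$, then by \eqref{eq:ngd} and \eqref{eq:radius},
\[
\|\bw_r(k+1)-\bw_r(0)\|_2\lesssim\frac{B^2}{\sqrt m\,\lambda_0}\sum_{j\le k}\|\bu(j)\|_2\lesssim\kappa\ell\sqrt{\frac qm}.
\]
When $C$ in \eqref{eq:width} is large, the left-hand side is at most $1$, and $\bw(k+1)\in Q$.

By \eqref{eq:grad}, each $\nabla\psi_i$ is Lipschitz on $\{N\le B+1\}$ with constant $\lesssim B^2$. Hence $\|\bJ(\bw)-\bJ(\bw')\|_F\lesssim B^2\|\bw-\bw'\|_2/\sqrt m$ on $Q$. Since $\bu(k)+\bJ(k)(\bw(k+1)-\bw(k))=\bm0$, Taylor's formula and \eqref{eq:length} give
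\[
\|\bu(k+1)\|_2\lesssim\frac{B^2}{\sqrt m}\|\bw(k+1)-\bw(k)\|_2^2\lesssim\frac{d\ell}{\sqrt m\,\lambda_0}\|\bu(k)\|_2^2.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary \ref{cor:gd}}
\begin{proof}
The bound in \eqref{eq:uniform} is now $\lambda_0/8$. Following the potential argument of \cite{OS19}, we prove by induction that
\begin{equation}\label{eq:potential}
\|\bw(k)-\bw(0)\|_2+3\|\bu(k)\|_2/\sqrt{\lambda_0}\le\rho .
\end{equation}
This holds for $k=0$. Assume it for $k$, and suppose that $\bu(k)\neq\bm0$, since otherwise the iteration has stopped. Let $\mu=\bu(k)^T\bH^\infty\bu(k)/\|\bu(k)\|_2^2\in[\lambda_0,1/\eta]$. Then
\[
\|\bw(k+1)-\bw(k)\|_2=\eta\sqrt{\bu(k)^T\bH(k)\bu(k)}\le\eta\sqrt{\frac{9\mu}8}\,\|\bu(k)\|_2\le\frac{9\eta\mu}{8\sqrt{\lambda_0}}\|\bu(k)\|_2,
\]
so $\bw(k+1)\in\mathcal B$ by \eqref{eq:potential}. The eigenvalues of $\bm I-\eta\bH^\infty$ lie in $[0,1]$, which implies $\|(\bm I-\eta\bH^\infty)\bu(k)\|_2^2\le(1-\eta\mu)\|\bu(k)\|_2^2$. Thus \eqref{eq:step} and \eqref{eq:uniform} give
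\[
\|\bu(k+1)\|_2\le\Big(\sqrt{1-\eta\mu}+\frac{\eta\lambda_0}8\Big)\|\bu(k)\|_2\le\Big(1-\frac{3\eta\mu}8\Big)\|\bu(k)\|_2 .
\]
The last two displays yield \eqref{eq:potential} for $k+1$. The rate follows from $(1-3\eta\mu/8)^2\le1-\eta\mu/2\le1-\eta\lambda_0/2$.
\end{proof}

\section{Auxiliary Lemmas}

The proofs use the following two textbook results.

\begin{lemma}[Bernstein's inequality; see Theorem 2.10 in \cite{BLM}]\label{lem:bern}
Let $X_1,\dots,X_m$ be independent copies of a random variable $X$ with $|X|\le M$. For every $\tau>0$, with probability at least $1-2e^{-\tau}$,
\[
\Big|\frac1m\sum_{r=1}^mX_r-\E X\Big|\le\sqrt{\frac{2\tau\,\E X^2}{m}}+\frac{M\tau}{m}.
\]
\end{lemma}

\begin{lemma}[see Theorem 2.3.4 in \cite{Hor}]\label{lem:point}
A distribution supported in $\{\bm0\}$ is a finite linear combination of derivatives of the Dirac mass. Consequently, a tempered distribution whose Fourier transform is supported in $\{\bm0\}$ is a polynomial.
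\end{lemma}

\end{document}
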